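\documentclass[preprint,10pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{On the best weight matrix in an augmented Lagrangian-based preconditioner for block three-by-three linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The augmented Lagrangian-based preconditioner of Beik and Benzi contains an arbitrary symmetric positive definite weight $Q$. We study how much can be gained by optimizing over all weights. We consider conforming, inf-sup stable discretizations of Stokes--Darcy flow with a flat interface, viscosity $\nu\le1$ and conductivity $\kappa\le1$, on quasi-uniform meshes of small size $h$. For every weight and all augmentation parameters, exactly preconditioned GMRES needs at least a constant times
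$\min\{\log(1/h),\,\log(1/(\nu\kappa))+\sqrt{\log(1/\eps)}\}$
steps to reach a relative residual $\eps\le1/2$ for the worst right-hand side. By solving an inverse eigenvalue problem, we construct weights that attain this bound up to a constant factor in two cases. The first is the two-dimensional Scott--Vogelius element with $\eps\le h$. The second covers general stable elements in two and three dimensions, provided that $h$ is below a fixed power of $\nu\kappa$ and $h^{\log(1/h)}\le\eps\le h$. In these cases the optimal count is at most logarithmic in $1/(\nu\kappa)$, although every weight leaves an eigenvalue of order $1/(\nu\kappa)$. The results assume exact arithmetic, and the weights are not required to be sparse.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
This paper concerns linear systems of order $n+m+p$ of the form
\begin{equation}\label{sys}
\cA u=\begin{bmatrix}A_{11}&A_{12}&0\\A_{21}&A_{22}&B^T\\0&B&0\end{bmatrix}
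\begin{bmatrix}u_1\\u_2\\u_3\end{bmatrix}=b,
\end{equation}
with symmetric positive definite (SPD) blocks $A_{11}$ and $A_{22}$, with $A_{21}=-A_{12}^T$, and with $\rank(B)=p<m$. Finite element models of coupled Stokes--Darcy flow have this structure \cite{Cai,Chid}. Given parameters $\alpha\ge\gamma>0$ and an SPD weight $Q$, Beik and Benzi \cite{BB} replace \eqref{sys} by $\bar\cA u=\bar b$, where $\bar\cA=\cL\cA$ and $\bar b=\cL b$. They precondition this system from the right by $\cP_{\gamma,\alpha}=\cL\cP$, where
\begin{equation}\label{pre}
\cL=\begin{bmatrix}I&0&0\\0&I&\gamma B^TQ^{-1}\\0&0&I\end{bmatrix},\qquad
\cP=\begin{bmatrix}A_{11}&A_{12}&0\\0&A_{22}&B^T\\0&B&-\alpha^{-1}Q\end{bmatrix}.
\end{equation}
They prove that the eigenvalues of $\cM=\bar\cA\cP_{\gamma,\alpha}^{-1}$ are real, positive and smaller than
$2+\lambda_{\max}(A_{12}^TA_{11}^{-1}A_{12})/\lambda_{\min}(A_{22})$.
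In their experiments $Q$ is the diagonal of the pressure mass matrix, and the number of outer iterations levels off at eleven as $\gamma$ grows. Their theory allows any SPD weight, so it is natural to ask how fast the best member of the family is.

Let $k_\eps(\gamma,\alpha,Q)$ be the least $k$ such that the GMRES residuals satisfy $\|r_k\|_2\le\eps\|r_0\|_2$ for every right-hand side. Throughout, GMRES is not restarted, the preconditioner is applied exactly, and arithmetic is exact. For a Stokes--Darcy problem with viscosity $\nu\le1$, conductivity $\kappa\le 1$ and mesh size $h$, we establish the law
\begin{equation}\label{law}
\min_{Q\succ0}k_\eps(\gamma,\alpha,Q)\;\asymp\;L:=\min\Big\{\log\frac1h,\ \log\frac1{\nu\kappa}+\sqrt{\log\frac1\eps}\,\Big\},
\end{equation}
uniformly in $\alpha\ge\gamma>0$, in the following ranges. The interface is flat, the discretization is conforming and stable, and the mesh is quasi-uniform and sufficiently fine. The lower bound then holds for all $\eps\le1/2$. The upper bound holds for two-dimensional Scott--Vogelius elements whenever $\eps\le h$. For general elements, including three-dimensional Taylor--Hood elements, it holds when $h$ is below a fixed power of $\nu\kappa$ and $h^{\log(1/h)}\le\eps\le h$. Theorem \ref{thm:main} is the precise statement.

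By the lower bound, no choice of $\gamma$, $\alpha$ and $Q$ gives an iteration count that is bounded uniformly in $h$ and $\nu\kappa$. The upper bound is less expected. Every weight leaves both the eigenvalue $1$ and an eigenvalue of order $1/(\nu\kappa)$, so a Chebyshev estimate on an interval enclosing the spectrum cannot give fewer than order $(\nu\kappa)^{-1/2}$ steps. Nevertheless, the weight can move each large eigenvalue by a fixed factor. This is enough to merge those eigenvalues into the points of a geometric grid.

The closest earlier work is \cite{BB}, together with the spectral and field-of-values analyses in \cite{BB2022,Cai,Chid}. Related results for staggered grids are given in \cite{CL,GH,SR}. These papers analyze prescribed preconditioners and do not minimize over the weight. Boon, Koch, Kuchta and Mardal \cite{Boon} show numerically that a standard decoupled preconditioner deteriorates for small permeability. They restore robustness with a fractional interface operator, which lies outside the family \eqref{pre}. Designing saddle point preconditioners with few distinct eigenvalues is a classical idea \cite{GGV,MGW}, as is removing outliers by roots of the residual polynomial \cite{AL}. Our construction is a constrained version of the bordering problem of Fan and Pall \cite{FP}. Its use of a fixed point theorem follows a tradition in inverse eigenvalue problems; see \cite{Had}. We are not aware of an earlier form of either bound in \eqref{law}.

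Section \ref{sec2} contains the algebraic results. Section \ref{sec3} verifies their hypotheses for Stokes--Darcy flow and proves \eqref{law}. Section \ref{sec4} lists what remains open.\\

\noindent\textbf{Notations.} We write $\sigma(A)$ for the spectrum of $A$, and $\lambda_j(A)$ for the $j$th largest eigenvalue of a symmetric matrix $A$. The symbols $\succ$ and $\succcurlyeq$ refer to the positive (semi)definite order, and $(x;y;z)$ is a stacked column vector. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

\section{Main results}\label{sec2}

We begin by reducing $\cM$ to a symmetric matrix in which the weight appears only in a border. Let $F=A_{11}^{-1/2}A_{12}$ and $n_\Gamma=\rank(A_{12})$, and let the columns of $N_B$ form a basis of $\Ker(B)$. Define
\[
T=FA_{22}^{-1}F^T,\qquad T_0=FN_B(N_B^TA_{22}N_B)^{-1}N_B^TF^T .
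\]
Then $0\preccurlyeq T_0\preccurlyeq T$, and both matrices have rank at most $n_\Gamma$. We also set
\[
f(t)=\frac t{1+t},\qquad \hat A=A_{22}+F^TF,\qquad S=B\hat A^{-1}B^T,\qquad H=S^{-1/2}B\hat A^{-1}F^T .
\]
The Woodbury formula gives $f(T)=F\hat A^{-1}F^T$ and $f(T_0)=FN_B(N_B^T\hat AN_B)^{-1}N_B^TF^T$. Since
$N_B(N_B^T\hat AN_B)^{-1}N_B^T=\hat A^{-1}-\hat A^{-1}B^TS^{-1}B\hat A^{-1}$, we have
\begin{equation}\label{G}
G:=f(T)-f(T_0)=H^TH .
\end{equation}
None of these matrices depends on $\gamma$, $\alpha$ or $Q$.

\begin{theorem}\label{thm:red}
Write $Q=\alpha S^{1/2}RR^TS^{1/2}$ with $R\in\mathbb{R}^{p\times p}$ nonsingular, and let
\begin{equation}\label{Phi}
\Phi(R)=\begin{bmatrix}f(T_0)&H^TR\\R^TH&-R^TR\end{bmatrix}.
\end{equation}
Then $\Phi(R)\prec I$ and $\sigma(\cM)=\{1\}\cup\{(1-s)^{-1}:s\in\sigma(\Phi(R))\}$. In particular, $\cM$ has eigenvalues $1+\theta_j$ with
\begin{equation}\label{inter}
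\lambda_j(T_0)\le\theta_j\le\lambda_j(T),\qquad j=1,\dots,n.
\end{equation}
\end{theorem}

\begin{proof}
We have $\cE:=\cA-\cP=UW^T$, where
\[
U=\begin{bmatrix}0&0\\F^T&0\\0&S^{1/2}R\end{bmatrix},\qquad
W^T=\begin{bmatrix}-A_{11}^{1/2}&0&0\\0&0&R^TS^{1/2}\end{bmatrix}.
\]
Suppose that $\cA(w_1;w_2;w_3)=U(x;z)$. Block elimination gives
\[
-A_{11}^{1/2}w_1=Fw_2,\qquad w_2=\hat A^{-1}(F^Tx-B^Tw_3),\qquad S^{1/2}w_3=Hx-Rz .
\]
Together with \eqref{G}, this yields
\begin{equation}\label{Phi2}
W^T\cA^{-1}U=\begin{bmatrix}f(T)&0\\0&0\end{bmatrix}-\begin{bmatrix}H^T\\-R^T\end{bmatrix}\begin{bmatrix}H&-R\end{bmatrix}=\Phi(R).
\end{equation}
Hence $\Phi(R)\prec I$. The matrix $\cM$ is similar to the inverse of $\cP\cA^{-1}=I-UW^T\cA^{-1}$. The singular matrix $UW^T\cA^{-1}$ has the same nonzero eigenvalues as $\Phi(R)$, which proves the formula for $\sigma(\cM)$. Finally, Cauchy interlacing in \eqref{Phi} and monotonicity in \eqref{Phi2} give $f(\lambda_j(T_0))\le\lambda_j(\Phi(R))\le f(\lambda_j(T))$. This is \eqref{inter}.
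\end{proof}

For an arbitrary weight we have no control of the eigenvectors of $\cM$. The following auxiliary estimate needs none. It is an application of the sign-choice argument from Bang's solution of the plank problem \cite{Bang}.

\begin{lemma}\label{lem:bang}
Suppose that a real matrix $\cM$ has eigenvalues $1+t_0,\dots,1+t_k$, where $t_k>0$ and $t_i\ge100\,t_{i+1}$ for $i<k$. Then there is $r_0\ne0$ such that every polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$ satisfies
\[
\|\pi(\cM)r_0\|_2\ge\frac34\prod_{i=0}^kf(t_i)\,\|r_0\|_2 .
\]
\end{lemma}

\begin{proof}
Let $\ell_i=\prod_{j\ne i}(1+t_j)/(t_j-t_i)$ and $\ell=\sum_i|\ell_i|^{1/2}$. Lagrange interpolation gives $\sum_i\ell_i\pi(1+t_i)=\pi(0)=1$. Take real unit eigenvectors $x_i$, with signs chosen to maximize the norm of $y=\sum_i|\ell_i|^{1/2}x_i$. The inequality $\|y-2|\ell_i|^{1/2}x_i\|_2\le\|y\|_2$ means that $y^Tx_i\ge|\ell_i|^{1/2}$.

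Set $r_0=\sum_i\ell_ix_i/(y^Tx_i)$. Then $\|r_0\|_2\le\ell$, $\|y\|_2\le\ell$ and $y^T\pi(\cM)r_0=1$. Therefore $\|\pi(\cM)r_0\|_2\ge\ell^{-2}\|r_0\|_2$.

To bound $\ell$, we use $|t_j-t_i|\ge\max\{t_i,t_j\}(1-100^{-|i-j|})$ and $\prod_{j\ge1}(1-100^{-j})\ge98/99$. These give
\[
|\ell_i|\le(99/98)^2\,100^{-(k-i)}\prod_{j=0}^kf(t_j)^{-1}.
\]
Summing the square roots completes the proof, because $(99/98)^2(10/9)^2<4/3$.
\end{proof}

\begin{remark}\label{rem:old}
The earlier preconditioner $\cP_\gamma$ of \cite{BB2022} is obtained from $\cP_{\gamma,\gamma}$ by transposing its trailing two-by-two block. Eliminating the first block in $\det(\bar\cA-\lambda\cP_\gamma)$ and in $\det(\bar\cA-\lambda\cP_{\gamma,\gamma})$ leaves two pencils that are transposes of each other. The two preconditioned matrices thus have the same eigenvalues. Our lower bounds use only eigenvalues, so they apply to $\cP_\gamma$ as well.
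\end{remark}

By \eqref{inter}, the weight can act on the large eigenvalues only through the gap between $T_0$ and $T$. We now show that any fixed relative gap suffices to merge them. The matrices $T_0$ and $T$ need not commute, and a small additive defect $\delta$ in the gap is allowed. Set
\[
\tau=\max\{1,\|T_0\|_2\},\qquad\omega=2+\|\cA\|_2+\|\cA^{-1}\|_2+\|A_{11}^{-1}\|_2+\|A_{22}^{-1}\|_2 .
\]

\begin{theorem}\label{thm:con}
There is an absolute constant $C_0$, and for each $g\in(0,1]$ a constant $c_g>0$, with the following property. Suppose that $p\ge2n_\Gamma$, that $0<\vartheta\le1/8$, and that
\begin{equation}\label{gap}
T+\delta I\succcurlyeq(1+g)T_0\qquad\text{with}\qquad0\le\delta\le c_g(\vartheta/\tau)^6 .
\end{equation}
Let $\rho=(1+g/16)^{1/2}$. Let $N$ be the number of intervals $(\rho^{j-1},\rho^j]$, $j\in\mathbb{Z}$, that contain an eigenvalue $t\ge\vartheta$ of $T_0$. Then for all $\alpha\ge\gamma>0$ and every integer $k\ge1$ there is an SPD weight $Q$ such that, for every right-hand side,
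\begin{equation}\label{res}
\|r_{N+2k+3}\|_2\le\omega^{C_0}(7\vartheta)^k\|r_0\|_2 .
\end{equation}
\end{theorem}

\begin{proof}
In this proof $c$, $c_1$ and $C$ depend only on $g$. Put $\eta=\vartheta/\tau$ and $w(t)=t/(1+t)^2$. The function $f$ is operator monotone on $[0,\infty)$, so \eqref{gap} gives $f(T)+\delta I\succcurlyeq f(T+\delta I)\succcurlyeq f((1+g)T_0)$. Since $f((1+g)t)-f(t)\ge\frac g2w(t)$, it follows that
\begin{equation}\label{gap2}
G+\delta I\succcurlyeq\tfrac g2\,w(T_0).
\end{equation}

\emph{Step 1: a border with the desired spectrum.}
Let $t_1\ge\dots\ge t_q$ be the eigenvalues of $T_0$ in $[\vartheta,\tau]$, with orthonormal eigenvectors $x_i$. We have $q\le n_\Gamma$. (If $q=0$, the borders below are empty.) For $t_i\in(\rho^{j-1},\rho^j]$ define
\[
s_i=f(\rho^{j+1}),\qquad e_i=s_i-f(t_i),\qquad y_i=\big(e_i(1+f(t_i))\big)^{1/2}.
\]
From $\rho t_i\le\rho^{j+1}<\rho^2t_i$ and $w(t_i)\ge\eta/4$ we obtain
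\begin{equation}\label{ei}
c\eta\le e_i\le\tfrac g{16}w(t_i)\le\tfrac1{64}.
\end{equation}
The matrix
\[
\begin{bmatrix}f(t_i)&y_i\\y_i&-(1-e_i)\end{bmatrix}
\]
has trace $s_i-1$ and determinant $-s_i$, so its eigenvalues are $s_i$ and $-1$. The second component $\xi_i$ of its unit eigenvector for $s_i$ satisfies $\xi_i^2=e_i/(1+s_i)\ge c\eta$.

Let $Y_0\in\mathbb{R}^{q\times n}$ have the rows $y_ix_i^T$, and put
\[
Z_0=\diag(1-e_i),\qquad\Xi=\diag(\xi_i),\qquad
\Phi_0=\begin{bmatrix}f(T_0)&Y_0^T\\Y_0&-Z_0\end{bmatrix}.
\]
The eigenvalues of $\Phi_0$ are the $s_i$, the number $-1$, and numbers in $[0,\vartheta]$. The $s_i$ take $N$ distinct values $s^{(1)},\dots,s^{(N)}$. By \eqref{ei} and the geometric spacing of the grid, each of these values lies at distance at least $c_1\eta$ from the rest of $\sigma(\Phi_0)$. Moreover, \eqref{gap2} and \eqref{ei} give
\begin{equation}\label{Y0}
Y_0^TY_0\preccurlyeq\tfrac g8w(T_0)\preccurlyeq\tfrac14(G+\delta I).
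\end{equation}

\emph{Step 2: removal of the defect.}
Let $\Pi$ be the spectral projector of $G$ for $[\delta,\infty)$, and let $Y=Y_0\Pi$. By \eqref{Y0},
\begin{equation}\label{Y}
Y^TY\preccurlyeq\tfrac12G,\qquad\|Y-Y_0\|_2\le\sqrt\delta .
\end{equation}
Replacing $Y_0$ by $Y$ may split the multiple eigenvalues $s^{(j)}$. We restore them exactly by changing $Z_0$.

Partition $\{1,\dots,q\}$ into the sets $I_j=\{i:s_i=s^{(j)}\}$. Let $\mathcal{D}$ be the compact convex set of symmetric matrices $\Delta=\diag(\Delta_1,\dots,\Delta_N)$ that are block diagonal for this partition and satisfy $\|\Delta\|_2\le2\sqrt\delta$. For $\Delta\in\mathcal{D}$ set
\[
E=E_0+\begin{bmatrix}0&0\\0&\Xi^{-1}\Delta\Xi^{-1}\end{bmatrix},\qquad
E_0=\begin{bmatrix}0&(Y-Y_0)^T\\Y-Y_0&0\end{bmatrix}.
\]
Since $\sqrt\delta\le\sqrt{c_g}\,\eta^3$, a small enough $c_g$ ensures that
\begin{equation}\label{E}
\|E\|_2\le C\sqrt\delta/\eta\le\min\{\vartheta,\,c_1\eta/3\}.
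\end{equation}
Let the columns of $X_j$ be the unit eigenvectors of $\Phi_0$ for $s_i$, $i\in I_j$, that come from the two-by-two matrices of Step 1. Complete them to an orthogonal matrix $[X_j\ \tilde X_j]$. By the definition of $\Xi$, we have $X_j^TEX_j=X_j^TE_0X_j+\Delta_j$. By \eqref{E}, the matrix $K_j=\tilde X_j^T(\Phi_0+E-s^{(j)}I)\tilde X_j$ is invertible and $\|K_j^{-1}\|_2\le C/\eta$. In this basis, the Schur complement of $K_j$ in $\Phi_0+E-s^{(j)}I$ equals $\Delta_j-\Psi_j(\Delta)$, where
\[
\Psi_j(\Delta)=-X_j^TE_0X_j+X_j^TE\tilde X_jK_j^{-1}\tilde X_j^TEX_j .
\]
This matrix is symmetric and depends continuously on $\Delta$. For small $c_g$,
\[
\|\Psi_j(\Delta)\|_2\le\sqrt\delta+C\delta/\eta^3\le2\sqrt\delta .
\]
By Brouwer's theorem, the map $\Delta\mapsto\diag(\Psi_1(\Delta),\dots,\Psi_N(\Delta))$ has a fixed point in $\mathcal{D}$. For this $\Delta$, put
\[
Z=Z_0-\Xi^{-1}\Delta\Xi^{-1},\qquad
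\Phi_*=\Phi_0+E=\begin{bmatrix}f(T_0)&Y^T\\Y&-Z\end{bmatrix}.
\]
All the Schur complements vanish, so each $s^{(j)}$ is an eigenvalue of $\Phi_*$ of multiplicity $|I_j|$. By Weyl's inequality and \eqref{E}, these account for all eigenvalues of $\Phi_*$ within $c_1\eta/3$ of the points $s^{(j)}$, and
\begin{equation}\label{spec}
\sigma(\Phi_*)\subset\{s^{(1)},\dots,s^{(N)}\}\cup[-1-\vartheta,-1+\vartheta]\cup[-\vartheta,2\vartheta].
\end{equation}
By \eqref{ei} and \eqref{E}, we also have $\frac12I\preccurlyeq Z\preccurlyeq2I$. Hence \eqref{Y} gives $Y^TZ^{-1}Y\preccurlyeq G$.

\emph{Step 3: realization by a weight.}
We have $0\preccurlyeq G-Y^TZ^{-1}Y\preccurlyeq G$ and $\rank(G)\le n_\Gamma\le p-q$. Thus $G-Y^TZ^{-1}Y=H_1^TH_1$ for some $H_1\in\mathbb{R}^{(p-q)\times n}$. Two $p\times n$ matrices with the same Gram matrix differ by an orthogonal left factor. By \eqref{G}, there is therefore an orthogonal matrix $O$ with
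\[
H=O\begin{bmatrix}Z^{-1/2}Y\\H_1\end{bmatrix}.
\]
For $0<\zeta\le1$ let $R=O\diag(Z^{1/2},\zeta I)$, and let $Q=\alpha S^{1/2}RR^TS^{1/2}$, which is SPD. Then
\[
\Phi(R)=\begin{bmatrix}f(T_0)&Y^T&\zeta H_1^T\\Y&-Z&0\\\zeta H_1&0&-\zeta^2I\end{bmatrix}\longrightarrow\diag(\Phi_*,0)\qquad\text{as }\zeta\to0 .
\]
Consider the polynomial
\[
\chi(\lambda)=\big((1-\lambda)(1-2\lambda)\big)^k\prod_{j=1}^N\big(1-(1-s^{(j)})\lambda\big)
\]
at the points $\lambda=(1-s)^{-1}$. It vanishes for $s=s^{(j)}$. For $|s+1|\le\vartheta$ we have $|1-\lambda|\le1$ and $|1-2\lambda|\le\vartheta$. For $s\in[-\vartheta,2\vartheta]$ we have $|1-\lambda|\le3\vartheta$ and $|1-2\lambda|\le2$. On both intervals $0<\lambda\le2$, so the last $N$ factors have modulus at most one. Thus $|\chi((1-s)^{-1})|\le(6\vartheta)^k$ on the set in \eqref{spec}, which contains $0$. Since $\Phi(R)$ is symmetric, we can fix $\zeta$ so small that
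\begin{equation}\label{chi}
\big\|\chi\big((I-\Phi(R))^{-1}\big)\big\|_2\le(7\vartheta)^k .
\end{equation}

\emph{Step 4: the Euclidean residual.}
Now $Q^{-1}$ may be very large, and we must check that it does not enter the estimate. Write $\Phi=\Phi(R)$. The Woodbury formula gives
\[
\cP^{-1}=\cA^{-1}+\cA^{-1}U(I-\Phi)^{-1}W^T\cA^{-1},\qquad I+W^T\cP^{-1}U=(I-\Phi)^{-1}.
\]
Since $\cM-I=\cL\cE\cP^{-1}\cL^{-1}$ and $\cE=UW^T$, we obtain
\begin{equation}\label{fact}
(\cM-I)^3\chi(\cM)=(\cL\cE)\,\cP^{-1}U\,\chi\big((I-\Phi)^{-1}\big)\,W^T\cP^{-1}\,(\cE\cP^{-1}\cL^{-1}).
\end{equation}
Here $\|R\|_2\le\sqrt2$, and $\|(I-\Phi)^{-1}\|_2\le1+\|T\|_2$ by \eqref{Phi2}. Consequently $U$, $W$, $\cE$ and $\cP^{-1}$ are bounded in norm by absolute powers of $\omega$. For the two outer factors, observe that
\[
\cL^{-1}(x;y;z)=(x;y;(1-\gamma/\alpha)z)-\cP(0;0;\gamma Q^{-1}z).
\]
Direct multiplication then gives
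\begin{align*}
\cL\cE(x;y;z)&=\cE(x;y;z)+(\gamma/\alpha)(0;B^Tz;0),\\
\cE\cP^{-1}\cL^{-1}(x;y;z)&=\cE\cP^{-1}(x;y;(1-\gamma/\alpha)z)-(\gamma/\alpha)(0;0;z).
\end{align*}
As $\gamma/\alpha\le1$, these factors are also bounded by absolute powers of $\omega$. The polynomial $(1-\lambda)^3\chi(\lambda)$ has degree $N+2k+3$ and equals one at the origin. Hence \eqref{res} follows from \eqref{chi}, \eqref{fact} and the minimal residual property.
\end{proof}

\section{Application to the Stokes--Darcy problem}\label{sec3}

Let $\Omega_S,\Omega_D\subset\mathbb{R}^d$, $d\in\{2,3\}$, be disjoint, bounded, contractible Lipschitz polytopes. Their interface $\Gamma$ is a segment or a Lipschitz polygon in the hyperplane $x_d=0$. We denote its constant unit normal by $\nn$, and we split a vector field on $\Omega_S$ as $v=v_n\nn+v_t$ with $v_n=v\cdot\nn$. The $L^2$ inner products on a subdomain and on $\Gamma$ are written $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$, with norms $\|\cdot\|$ and $\|\cdot\|_\Gamma$.

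Velocities belong to $V=\{v\in H^1(\Omega_S)^d:v=0\text{ on }\partial\Omega_S\setminus\Gamma\}$. Darcy pressures belong to the space $X$ of functions in $H^1(\Omega_D)$ that vanish on a fixed nonempty union of faces of $\partial\Omega_D\setminus\Gamma$. The blocks $A_{11}$, $A_{12}$, $A_{22}$ and $B$ represent, in standard nodal bases, the forms
\[
\kappa(K\nabla\varphi,\nabla\psi),\qquad-\langle\psi,v_n\rangle,\qquad\nu\,a(v,z),\qquad-(q,\dv v),
\]
where
\[
a(v,z)=2(D(v),D(z))+\beta\langle v_t,z_t\rangle,\qquad D(v)=\tfrac12(\nabla v+\nabla v^T).
\]
The symmetric tensor $K$ is fixed, bounded and uniformly positive definite. It may be discontinuous. We assume
\[
0<\nu,\kappa\le1,\qquad\mu:=(\nu\kappa)^{-1},\qquad0\le\beta\le\beta_0\mu .
\]
This includes the usual Beavers--Joseph--Saffman scaling $\beta\asymp\mu^{1/2}$.

The meshes consist of simplices or parallelotopes of diameter at most $h$. They are shape regular and quasi-uniform, and they resolve $\Gamma$ and match across it. The finite element spaces $V_h\subset V$, $X_h\subset X$ and $P_h\subset L^2(\Omega_S)$ have fixed degree. The first two contain the lowest-order Lagrange elements. The pressure space $P_h$ contains either those elements or the piecewise constants. We assume that $V_h\cap H^1_0(\Omega_S)^d$ and the mean-zero functions in $P_h$ form a uniformly inf-sup stable pair. MINI and Taylor--Hood elements are the usual examples.

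By the \emph{Scott--Vogelius case} we mean that, in addition, the mesh is a triangulation with $d=2$, both $V_h$ and $X_h$ are Lagrange spaces, the degree of $X_h$ is at most that of $V_h$, and $\dv V_h\subset P_h$. Quadratic velocities with discontinuous linear pressures on barycentrically refined meshes are an example \cite{AQ}.

From now on, constants depend only on the geometry, $K$, $\beta_0$, the element family, and the mesh and stability constants. We always assume $h\le h_0$, where $h_0$ is a sufficiently small constant of this kind.

We have $p\ge ch^{-d}$ and $n_\Gamma\le Ch^{1-d}$. The inequalities of Poincar\'e and Korn give $\|A_{11}^{-1}\|_2+\|A_{22}^{-1}\|_2\le C\mu h^{-d}$, and $\|\cA\|_2\le C\mu$. The inf-sup condition extends to the pair $(V_h,P_h)$, because $V_h$ contains a field of bounded norm with unit flux through $\Gamma$. The smallest singular value of $B$ is therefore at least $ch^d$. Block elimination now bounds $\cA^{-1}$, and we conclude that
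\begin{equation}\label{omega}
p\ge2n_\Gamma,\qquad\omega\le(\mu/h)^C .
\end{equation}
We identify $x\in\mathbb{R}^n$ with the function $\varphi\in X_h$ whose coefficient vector is $A_{11}^{-1/2}x$. Then
\begin{equation}\label{ray}
x^Tx\asymp\kappa\|\nabla\varphi\|^2,\qquad x^TTx=\frac1\nu\max_{0\ne v\in V_h}\frac{\langle\varphi,v_n\rangle^2}{a(v,v)} .
\end{equation}
The same formula holds for $T_0$ if $v$ is restricted to $V_h^0=\{v\in V_h:(q,\dv v)=0\text{ for all }q\in P_h\}$.

\begin{lemma}\label{lem:weyl}
We have $\lambda_j(T)\le C\mu j^{-2/(d-1)}$ for $1\le j\le n$, and $\lambda_j(T_0)\ge c\mu j^{-2/(d-1)}$ for $1\le j\le ch^{1-d}$. In the Scott--Vogelius case, at most three nonzero eigenvalues of $T_0$ lie below $c\mu h^2$.
\end{lemma}

\begin{proof}
For bounded $j$, the upper bound follows from \eqref{ray} and the trace and Korn inequalities. For larger $j$, divide $\Gamma$ into at most $j-1$ shape regular cells of diameter $\ell\asymp j^{-1/(d-1)}$, and let $\Pi_\ell$ denote averaging over cells. The condition $\Pi_\ell\varphi=0$ defines a subspace of codimension at most $j-1$. On this subspace, the fractional Poincar\'e inequality gives
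\[
|\langle\varphi,v_n\rangle|=|\langle\varphi-\Pi_\ell\varphi,v_n-\Pi_\ell v_n\rangle|
\le C\ell\|\varphi\|_{H^{1/2}(\Gamma)}\|v_n\|_{H^{1/2}(\Gamma)}\le C\ell\|\nabla\varphi\|\,a(v,v)^{1/2}.
\]
The min-max principle yields $\lambda_j(T)\le C\mu\ell^2$.

For the lower bounds, let $\psi$ be a function on both subdomains that is continuous across $\Gamma$. Suppose that $\varphi=\psi|_{\Omega_D}\in X_h$, that $\psi\nn\in V_h$ on $\Omega_S$, and that $\int_\Gamma\psi=0$. By stability, there is $w\in V_h\cap H_0^1(\Omega_S)^d$ with $\|\nabla w\|\le C\|\nabla\psi\|$ and $v=\psi\nn+w\in V_h^0$. On $\Gamma$ we have $v_n=\psi$ and $v_t=0$. Therefore
\begin{equation}\label{test}
x^TT_0x\ge c\mu\big(\|\psi\|_\Gamma^2/\|\nabla\psi\|^2\big)^2\,x^Tx,
\end{equation}
where $\|\nabla\psi\|$ is taken over both subdomains.

Now take $\ell\asymp j^{-1/(d-1)}$ and points $z_0,\dots,z_j\in\Gamma$ whose balls of radius $2\ell$ are disjoint and meet $\partial\Omega_S\cup\partial\Omega_D$ only in $\Gamma$. If $j\le ch^{1-d}$ with $c$ small, then $h\le\ell/4$. Let $\psi_i$ be the lowest-order nodal interpolant of $\max\{0,1-|\cdot-z_i|/\ell\}$. These functions have disjoint supports, with $\|\psi_i\|_\Gamma^2\ge c\ell^{d-1}$ and $\|\nabla\psi_i\|^2\le C\ell^{d-2}$. Their combinations with zero mean on $\Gamma$ form a space of dimension $j$. By \eqref{test}, $\lambda_j(T_0)\ge c\mu\ell^2$.

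In the Scott--Vogelius case, consider the traces of $X_h$ that have zero mean and vanish at both ends of $\Gamma$. They form a space of dimension at least $n_\Gamma-3$. Extend them to both subdomains by Lagrange elements of the same degree, with all nodal values off $\Gamma$ equal to zero. Scaling gives $\|\nabla\psi\|^2\le Ch^{-1}\|\psi\|_\Gamma^2$, so $\lambda_{n_\Gamma-3}(T_0)\ge c\mu h^2$ by \eqref{test}. The claim follows because $\rank(T_0)\le n_\Gamma$.
\end{proof}

It remains to verify the gap condition \eqref{gap}. In mechanical terms, it says that incompressibility reduces the response of the fluid to a normal load on $\Gamma$ by a fixed factor. We use two known facts.

\begin{itemize}
\item[(F1)] If $u\in H^1(\Omega_S)^d$ has zero tangential trace on all of $\partial\Omega_S$, there is $w\in H^1_0(\Omega_S)^d$ with $\curl w=\curl u$ and $\|w\|_{H^1}\le C\|u\|_{H^1}$. For $d=3$ this is the regular decomposition of $H_0(\curl)$ \cite{PZ}. For $d=2$ it follows, after a rotation, from the fact that the divergence maps $H_0^1(\Omega_S)^2$ onto the mean-zero functions in $L^2(\Omega_S)$ \cite{GR}.
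\item[(F2)] There is $\varsigma\in(0,1/2)$ with the following property. If $\mathbf{f}\in L^2(\Gamma)^d$ and $v\in V$ satisfy $2(D(v),D(z))=\langle\mathbf{f},z\rangle$ for all $z\in V$, then $\|v\|_{H^{1+\varsigma}}\le C\|\mathbf{f}\|_\Gamma$. This is a special case of the regularity theorem for elliptic systems with mixed boundary conditions in \cite{HMW}.
\end{itemize}

\begin{lemma}\label{lem:gap}
There is a constant $g\in(0,1]$ such that $T+\delta I\succcurlyeq(1+g)T_0$ with $\delta=C\mu^3h^{2\varsigma}$. In the Scott--Vogelius case one may take $\delta=0$.
\end{lemma}

\begin{proof}
Given $x$ and the corresponding $\varphi$, let $v\in V$ solve
\begin{equation}\label{lame}
a(v,z)=\langle\varphi,z_n\rangle\qquad\text{for all }z\in V .
\end{equation}
We first prove that, with $C$ independent of $\beta$,
\begin{equation}\label{divest}
a(v,v)\le C\|\dv v\|^2 .
\end{equation}
We start from the identity familiar from proofs of Korn's inequality,
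\[
2(D(v),D(z))=(\curl v,\curl z)+2(\dv v,\dv z)+2J(v,z),
\]
where $J$ is the symmetric form
\[
J(v,z)=\sum_{i\ne j}\int_{\Omega_S}(\partial_jv_i\,\partial_iz_j-\partial_iv_i\,\partial_jz_j).
\]
If $z_j$ is smooth, the $(i,j)$ term equals $\int_{\partial\Omega_S}v_i(n_j\partial_iz_j-n_i\partial_jz_j)$, where $n_i$ and $n_j$ are components of the outer normal. By density, $J(w,\cdot)=0$ for $w\in H_0^1(\Omega_S)^d$. Likewise $J(v_t,v_t)=0$: only terms with $i,j<d$ occur, and for these $n_i=n_j=0$ on $\Gamma$, while $v_i=0$ on the rest of the boundary. The field $u=v_n\nn$ has a single nonzero component, so $J(u,u)=0$.

The tangential trace of $u$ vanishes on $\partial\Omega_S$. Take $w$ from (F1) and set
\[
z=u-v_t-2w\in V .
\]
Then $\curl z=-\curl v$ and $J(v,z)=J(u,u)-J(v_t,v_t)=0$. On $\Gamma$ we have $z_n=v_n$ and $z_t=-v_t$. Hence \eqref{lame} gives
\[
a(v,v)=a(v,z)=-\|\curl v\|^2+2(\dv v,\dv z)-\beta\|v_t\|_\Gamma^2\le C\|\dv v\|\,\|v\|_{H^1}.
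\]
Korn's inequality now proves \eqref{divest}.

Let $v_h\in V_h$ be the Galerkin solution of \eqref{lame}, and let $v_h^0$ be its $a$-orthogonal projection onto $V_h^0$. Denote by $\Pi_h$ the $L^2$ projection onto $P_h$. Since $\Pi_h\dv v_h^0=0$, we obtain from \eqref{ray} that
\begin{equation}\label{TT0}
\nu\,x^TTx=a(v_h,v_h),\qquad\nu\,x^T(T-T_0)x=a(v_h-v_h^0,v_h-v_h^0)\ge c\|\Pi_h\dv v_h\|^2 .
\end{equation}

In the Scott--Vogelius case, the proof of \eqref{divest} applies to $v_h$ itself. Indeed, its normal part $u$ and its tangential part both belong to $V_h$. With $u^\perp=(u_2,-u_1)\in V_h$, the function $\curl u=\dv u^\perp$ lies in $P_h$ and has zero mean. Stability and the inclusion $\dv V_h\subset P_h$ then provide $w\in V_h\cap H_0^1(\Omega_S)^2$ with $\dv w^\perp=\dv u^\perp$ and $\|w\|_{H^1}\le C\|u\|_{H^1}$. So the test function $z$ lies in $V_h$, and
\[
a(v_h,v_h)\le C\|\dv v_h\|^2=C\|\Pi_h\dv v_h\|^2 .
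\]
By \eqref{TT0}, $T_0\preccurlyeq T\preccurlyeq C(T-T_0)$. This is the assertion with $\delta=0$.

In the general case, \eqref{lame} gives $\beta\|v_t\|_\Gamma^2\le a(v,v)\le C\|\varphi\|_\Gamma^2$. Applying (F2) with $\mathbf{f}=\varphi\nn-\beta v_t$, we find $\|v\|_{H^{1+\varsigma}}^2\le C(1+\beta)\|\varphi\|_\Gamma^2$. Galerkin optimality in the $a$-norm and the standard approximation estimates yield
\[
\|\dv(v-v_h)\|^2+\|(I-\Pi_h)\dv v\|^2\le C(1+\beta)^2h^{2\varsigma}\|\varphi\|_\Gamma^2 .
\]
Combining this with \eqref{divest} and $\beta\le\beta_0\mu$, we get
\[
a(v_h,v_h)\le a(v,v)\le C\|\Pi_h\dv v_h\|^2+C\mu^2h^{2\varsigma}\|\varphi\|_\Gamma^2 .
\]
Finally, $\|\varphi\|_\Gamma^2\le C\kappa^{-1}x^Tx$. Hence \eqref{TT0} gives $T_0\preccurlyeq T\preccurlyeq C(T-T_0)+C\mu^3h^{2\varsigma}I$, as required.
\end{proof}

\begin{theorem}\label{thm:main}
In the setting of this section, there are positive constants $c$, $C$, $a_0$ and $h_0$ such that the following statements hold for all $h\le h_0$ and all $\alpha\ge\gamma>0$. Here $L$ is defined in \eqref{law}.
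\begin{itemize}
\item[\rm(i)] If $0<\eps\le1/2$, then $k_\eps(\gamma,\alpha,Q)\ge cL$ for every SPD weight $Q$.
\item[\rm(ii)] In the Scott--Vogelius case, if $0<\eps\le h$, then $k_\eps(\gamma,\alpha,Q)\le CL$ for some SPD weight $Q$.
\item[\rm(iii)] In the general case, if $\nu\kappa\ge h^{a_0}$ and $h^{\log(1/h)}\le\eps\le h$, then $k_\eps(\gamma,\alpha,Q)\le CL$ for some SPD weight $Q$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By \eqref{inter} and Lemma \ref{lem:weyl}, we have $\theta_j\asymp\mu j^{-2/(d-1)}$ for $j\le ch^{1-d}$, uniformly in $\gamma$, $\alpha$ and $Q$. Fix a sufficiently large constant integer $j_0$ and put $t_i=\theta_{j_0^i}$. Then there is a constant $c_2>0$ such that
\[
t_i\ge100\,t_{i+1}\quad\text{and}\quad t_i\ge c\mu j_0^{-2i}\qquad\text{for }0\le i\le c_2\log(1/h).
\]
Let $k=k_\eps(\gamma,\alpha,Q)$, and note that $k\ge1$. If $k>c_2\log(1/h)$, there is nothing to prove. Otherwise Lemma \ref{lem:bang} gives
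\[
\frac12\ge\eps\ge\frac34\prod_{i=0}^kf(t_i).
\]
If $t_k\ge10$, the product is at least $1-\sum_it_i^{-1}>2/3$, which is impossible. Hence $c\mu j_0^{-2k}<10$, and so $\log\mu\le Ck$. Since $\mu\ge1$, we also have $f(t_i)\ge cj_0^{-2i}$. This gives $\eps\ge\exp(-Ck^2)$. The two inequalities together prove (i).

For the upper bounds, let $\eps\le h$ and put $\Lambda=\log(\omega^{C_0}/\eps)$. By \eqref{omega},
\[
1\le\Lambda\le C(\log\mu+\log(1/\eps)).
\]
For a number $y\ge1$ to be chosen, take $\vartheta=\exp(-y)/7$ and $k=\lceil\Lambda/y\rceil$. Let $g$ and $\delta$ be as in Lemma \ref{lem:gap}. Lemma \ref{lem:weyl} gives $\tau\le C\mu$, so the number $N$ in Theorem \ref{thm:con} is at most $C(\log\mu+y)$. Whenever $\delta\le c_g(\vartheta/\tau)^6$, that theorem provides a weight with
\begin{equation}\label{count}
k_\eps(\gamma,\alpha,Q)\le N+2\lceil\Lambda/y\rceil+3\le C(\log\mu+y+\Lambda/y).
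\end{equation}

(ii) Here $\delta=0$, so every $y\ge1$ is allowed. The choice $y=\sqrt{\log(1/\eps)}$ bounds \eqref{count} by $C(\log\mu+\sqrt{\log(1/\eps)})$. On the other hand, all but three nonzero eigenvalues of $T_0$ lie in $[c\mu h^2,C\mu]$. Thus $N\le C\log(1/h)$ for every $\vartheta$. With $y=\Lambda$, the first inequality in \eqref{count} gives the bound $C\log(1/h)$.

(iii) Take $a_0=\varsigma/9$ and $y=\frac\varsigma7\sqrt{\log(1/\eps)}$. The assumptions on $\eps$ imply $1\le y\le\frac\varsigma7\log(1/h)$ for $h\le h_0$. Since $\mu^9\le h^{-\varsigma}$,
\[
\delta(\tau/\vartheta)^6\le C\mu^9h^{2\varsigma}\exp(6y)\le Ch^{\varsigma/7}\le c_g .
\]
So \eqref{count} applies and gives the bound $C(\log\mu+\sqrt{\log(1/\eps)})$. Under the present assumptions, $\log\mu+\sqrt{\log(1/\eps)}\le(a_0+1)\log(1/h)$. The bound is therefore at most $CL$.
\end{proof}

\begin{remark}
For every $\gamma$, $\alpha$ and $Q$, the largest eigenvalue of $\cM$ lies between $1+c\mu$ and $1+C\mu$. In particular, it does not approach $1$ as $\alpha\to\infty$. The condition $A_{22}\succ A_{12}^TA_{11}^{-1}A_{12}$ in \cite[Remark 2.1]{BB} is equivalent to $T\prec I$, so it fails once $\nu\kappa$ is small. The gain in parts (ii) and (iii) comes from multiplicities: the ratio of the extreme eigenvalues remains at least $c\mu$.
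\end{remark}

\begin{remark}
Parts (ii) and (iii) show that the lower bound is sharp in their ranges. They are not proposed as a practical method. The weight depends on the matrix and the tolerance, though not on the right-hand side. Its construction uses spectral information about $T_0$ and gives no sparsity. Moreover, polynomial convergence on geometrically spaced clusters is known to be very sensitive to the cluster widths; compare \cite{MMS}. We make no claim about inexact inner solves or finite precision.
\end{remark}

\section{Conclusions}\label{sec4}
We have studied the best performance that the preconditioner $\cP_{\gamma,\alpha}$ can reach when its weight ranges over all SPD matrices. For the Stokes--Darcy discretizations of Section \ref{sec3}, no weight makes the worst-case GMRES count bounded in both $h$ and $\nu\kappa$. The same holds for the earlier preconditioner $\cP_\gamma$. In the ranges covered by Theorem \ref{thm:main}(ii) and (iii), the optimal count for $\cP_{\gamma,\alpha}$ is given by \eqref{law} up to constant factors.

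Three questions remain open. We have not proved the upper bound for general elements when $\nu\kappa<h^{a_0}$, since the defect in Lemma \ref{lem:gap} is then too large for our argument. We do not know the optimal count over sparse weights. Finally, the lower bound concerns a fixed weight, whereas flexible GMRES would allow the weight in the preconditioner to change at every step.

\end{document}
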